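# Refreshing Inverse Matrix Roots for Second Order Optimization: The Power and Limits of Warm Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Second order optimizers such as Shampoo repeatedly compute the inverse $p$-th root of an ill-conditioned matrix that changes slowly. Using matrix multiplications alone, this takes order $\log\kappa$ products from scratch, where $\kappa$ is the condition number. We determine how much of this cost a warm start can remove.

Starting from the previous root saves only a constant factor. For every $p\ge2$, the optimal number of products is $(\frac12+o(1))\log_2\kappa$ from scratch and $(\frac1{4p}+o(1))\log_2\kappa$ given the exact previous root. A different warm start gives an exponential saving. By keeping $O(\log\log\kappa)$ auxiliary matrices, we refresh both the root and these matrices with $(\log\log\kappa)^{1+o(1)}$ products. Successive matrices need not commute, and errors do not accumulate. We prove that $\Omega(\log\log\kappa)$ products are necessary whatever is stored. Our from-scratch algorithm also attains the optimal leading constant for the matrix inverse and the polar factor.

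## 1 Introduction

Shampoo (Gupta et al., 2018) preconditions a gradient matrix with inverse roots of its accumulated row and column statistics. When Anil et al. (2020) scaled the method to large models, these roots were its most expensive component. They computed them by a coupled Newton iteration, which uses only matrix products. The number of iterations grows with the logarithm of the condition number, and the statistics they observed were very ill-conditioned.

The statistics change little between refreshes, so most of this work looks redundant. Anil et al. therefore initialize the iteration at the previous root, and report up to four times fewer iterations in some cases. As they point out, the iteration is valid only when its two iterates commute, which a warm start does not ensure. Their implementation watches the commutator and starts over when it grows.

In this paper we ask what a correct warm start can achieve. For the inverse, the answer is classical: Newton's iteration, started at the inverse of a spectrally close matrix, converges at a rate independent of $\kappa$. We show that roots behave differently. The previous root is a poor starting point for every algorithm, and no warm start removes the dependence on $\kappa$ entirely. A suitable warm start nevertheless reduces that dependence exponentially.

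### 1.1 Contributions

Fix $p\ge2$. Suppose that the new matrix is within a factor of two of the old one in the Loewner order, and that its root is required to a small constant relative accuracy. We obtain the following product counts.

| Available from the past | Lower bound | Upper bound |
|---|---|---|
| Nothing | $\frac12\log_2\kappa-O(1)$ | $\frac12\log_2\kappa+O((\log\log\kappa)^2)$ |
| Previous matrix and its root | $\frac1{4p}\log_2\kappa-O(1)$ | $\frac1{4p}\log_2\kappa+O((\log\log\kappa)^2)$ |
| Any stored matrices | $\log_3\ln\kappa-O(1)$ | $(\log\log\kappa)^{1+o(1)}$ |

The first lower bound is a standard degree argument. To our knowledge the other five entries are new.

- *An exponentially cheaper refresh* (Theorem 3). The algorithm renews its own warm start, so it can run indefinitely. It needs $\log_2(\kappa/\epsilon)$ bits of precision for accuracy $\epsilon$, plus small additive terms (Appendix C).
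- *A lower bound for every warm start* (Theorem 9). It applies as soon as the output must be better than the stale root by a fixed factor. For small drift it matches our algorithm up to a constant.
- *The exact value of the previous root* (Theorems 7 and 10). It reduces the optimal cost by a factor of $2p+o(1)$.
- *Optimal cold starts* (Theorem 7). The leading constant is $\frac12$ for every $p\ge1$. For comparison, coupled Newton with $p=4$ spends four products to raise the smallest eigenvalue by a factor of $(5/4)^4$, or about $3.1\log_2\kappa$ products in total.

### 1.2 Related work

Multiplication-only iterations for roots are treated by Guo and Higham (2006) and Higham (2008). Recent work optimizes the polynomial applied at each step (Amsel et al., 2025; Grishina et al., 2025), adapts it to the spectrum (Yang et al., 2026), or engineers such solvers for Shampoo (Modoranu et al., 2026). The optimality theorem of Amsel et al. concerns compositions of polynomials of a fixed degree. We allow arbitrary straight-line programs, in the cost model of Paterson and Stockmeyer (1973). Quadratic maps that fold the spectrum, which drive our cold start, were used for spectral projectors by Rubensson (2011).

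When inversions are available, scaled rational iterations converge in $O(\log\log\kappa)$ steps (Byers and Xu, 2008; Nakatsukasa and Freund, 2016; Gawlik and Nakatsukasa, 2021). For $p=2$ our construction is a scaled form of the iteration of Denman and Beavers (1976). Building matrix means from sums and inverses is also classical (Anderson et al., 1984). Our inner loop is the inverse-factor refinement of Niklasson (2004), which Negre et al. (2016) warm-start across time steps. Our contribution here is to warm-start every inversion of a rational iteration separately, and to construct, for each $p$, an iteration for which this provably works.

Gao et al. (2026) refine an approximate root by solving Sylvester equations. Our general lower bound combines the low-rank structure of polynomial updates (see Beckermann et al., 2018) with reverse-mode differentiation (Baur and Strassen, 1983) and an elementary case of the variational principle of Ekeland (1974).

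**Paper organization.** Section 2 defines the model. Section 3 presents the refresh algorithm. Section 4 treats cold starts and starts from the previous root, and Section 5 gives the lower bounds. Proofs are in Appendix A.

## 2 Preliminaries

**Notation.** Matrices are real and $n\times n$. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, $\bullet$ for the entrywise product, and $\log$ for $\log_2$. The set $\mathcal P_\kappa$ consists of the symmetric matrices with spectrum in $[1/\kappa,1]$. Throughout, $\kappa\ge16$, $0<\epsilon\le\frac12$, and
$$\Lambda=\log\log(\kappa/\epsilon).$$
The integer $p\ge1$ is fixed. Constants in $O(\cdot)$ depend only on $p$.

**Relative distance.** For positive definite $X,Y$, let $d(X,Y)$ be the least $t\ge0$ such that $e^{-t}Y\preceq X\preceq e^tY$. This is the metric of Thompson (1963). For $a,b\ge0$ not both zero, the definition gives
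$$d(X^{-1},Y^{-1})=d(X,Y),\qquad d(aX+bX',\,aY+bY')\le\max\{d(X,Y),d(X',Y')\}.\tag{1}$$
We call $X$ an *$\epsilon$-root* of $B$ if $d(X,B^{-1/p})\le\epsilon$. This requires relative accuracy in every direction, as is appropriate for a preconditioner.

**Cost model.** A *program* starts from a list of input matrices. Each step forms two linear combinations of the listed matrices and their transposes, multiplies them, and appends the product to the list. The output is another such linear combination. The cost is the number of products. Coefficients may depend on the problem parameters but not on the input matrices. Appendix B considers data-dependent coefficients.

**The refresh problem.** We are promised that $A,B\in\mathcal P_\kappa$ and $d(A,B)\le\delta$, and must output an $\epsilon$-root of $B$. We distinguish three kinds of input.

- A *cold start* receives $I$ and $B$.
- A *root start* also receives $A$ and $A^{-1/p}$.
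- A *general warm start* receives $I$, $B$, and any matrices that were fixed before $B$ was revealed.

By operator monotonicity, the stale root $A^{-1/p}$ is a $(\delta/p)$-root of $B$. The problem is therefore of interest when $\epsilon<\delta/p$.

## 3 Refreshing Roots of Ill-Conditioned Matrices

Inversions are easy to warm-start, so we reduce the root to a short sequence of inversions. Each matrix to be inverted must move by no more than $B$ does. Products can destroy this property, since $d(A^2,B^2)$ is not bounded by any function of $d(A,B)$. We therefore use only the two operations in (1).

### 3.1 Ladders

A *ladder* of length $s$ is a sequence $Z_{-1}=I$, $Z_0=B$, $Z_1,\dots,Z_s$. Each $Z_j$ with $j\ge1$ is either an inverse $Z_i^{-1}$ or a combination $aZ_i+bZ_{i'}$, where $i,i'<j$ and the constants $a,b\ge0$ are not both zero. Each $Z_j$ is thus a rational function of $B$. Induction using (1) gives
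$$d(Z_j(A),Z_j(B))\le d(A,B)\quad\text{for all }j,\tag{2}$$
whether or not $A$ and $B$ commute.

**Lemma 1.** There is a ladder of length $s=O(\Lambda)$ such that $Z_s(B)$ is an $(\epsilon/2)$-root of every $B\in\mathcal P_\kappa$. Its nonzero coefficients lie between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$.

The construction keeps $p$ positive numbers whose product is the eigenvalue $x$, and repeatedly replaces pairs by weighted arithmetic and harmonic means. When the numbers are far apart, a round of these replacements approximately sorts them. We then know which number to scale down and which to scale up, without knowing $x$. When the numbers are close, the same round equalizes them at a quadratic rate.

### 3.2 The refresh algorithm

Fix the ladder of Lemma 1. A *state of quality $q$* for $B$ consists of one matrix $F_j$ for each inversion step $j$, such that
$$d(F_jF_j^\top,Z_j(B))\le q.$$

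**Algorithm 1** (ladder refresh). The input is $B$ and a state of quality $q$ for $B$.

1. Set $D=q+\epsilon$. Let $t\ge0$ be the least integer with $(1-e^{-2D})^{2^t}\le\epsilon/(4s)$.
2. Set $\tilde Z_{-1}=I$ and $\tilde Z_0=B$.
3. For $j=1,\dots,s$:
   - If $Z_j=aZ_i+bZ_{i'}$, set $\tilde Z_j=a\tilde Z_i+b\tilde Z_{i'}$.
   - If $Z_j=Z_i^{-1}$, set $F_j\leftarrow e^{-D/2}F_j$, repeat $F_j\leftarrow\frac12F_j(3I-F_j^\top\tilde Z_iF_j)$ for $t$ steps, and set $\tilde Z_j=F_jF_j^\top$.
4. Return $\tilde Z_s$ and the new state $(F_j)$.

**Lemma 2.** Algorithm 1 returns an $\epsilon$-root of $B$ and a state of quality $\epsilon$ for $B$. It uses at most $s(3t+1)=O\big(\Lambda(q+\log\log(\Lambda/\epsilon))\big)$ products.

By (2), a state of quality $\epsilon$ for $A$ is a state of quality $\epsilon+\delta$ for $B$. This gives our main algorithmic result.

**Theorem 3.** Let $A,B\in\mathcal P_\kappa$ with $d(A,B)\le\delta$. From a state of quality $\epsilon$ for $A$, one can compute an $\epsilon$-root of $B$ and a state of quality $\epsilon$ for $B$ with
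$$O\big(\Lambda\,(\delta+\log\log(\Lambda/\epsilon))\big)$$
products. If $1/\kappa\le\delta\le1/\log\log\kappa$ and $\epsilon=\delta^2$, then $O(\log\log\kappa)$ products suffice.

The new state is as good as the old one, so the theorem can be applied any number of times. For constant $\delta$ and $\epsilon$, the cost is $O(\log\log\kappa\cdot\log\log\log\log\kappa)$ as $\kappa\to\infty$.

### 3.3 Shampoo statistics

For accumulated statistics, the total drift is bounded on every gradient sequence.

**Corollary 4.** Let $L_0=I/\kappa$ and $L_\tau=L_{\tau-1}+G_\tau G_\tau^\top$, with $L_T\preceq I$. One can compute $\epsilon$-roots of $L_1,\dots,L_T$ online, using one matrix inner product per step and
$$O\big(\Lambda\,(T\log\log(\Lambda/\epsilon)+n\log\kappa)\big)$$
products in total.

## 4 Cold Starts and Root Starts

When no state is available, we build one. A crude approximation of the matrix logarithm is enough for this, and it can be computed at the optimal rate.

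**Lemma 5.** For $1\le R\le\kappa$, a polynomial $h$ with $|h(x)-\ln x|=O(\Lambda)$ on $[1/R,1]$ can be evaluated with $\frac12\log R+O(\Lambda^2)$ products.

The proof uses the logistic map $y\mapsto4y(1-y)$, which quadruples small eigenvalues with one product. It cannot serve as a convergent iteration, because it sends large eigenvalues back to zero. The sum of its iterates, however, records whether an eigenvalue was ever large, and sums are free.

**Lemma 6.** Let $A\in\mathcal P_\kappa$, and suppose we are given $h(A)$, where $|h(x)-\ln x|=O(\Lambda)$ on $[1/\kappa,1]$. Then a state of quality $O(\Lambda)$ for $A$ can be computed with $O(\Lambda^2)$ products.

**Theorem 7.** For every $p\ge1$, an $\epsilon$-root can be computed

(a) from a cold start with $\frac12\log\kappa+O(\Lambda^2)$ products;

(b) from a root start with $\frac1{4p}\log\kappa+O(\Lambda^2+\Lambda\delta)$ products.

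**The polar factor.** Let $G$ have singular values in $[\sigma,1]$. Apply part (a) with $p=2$ to $G^\top G$. The output $X$ is a polynomial in $G^\top G$, so $GX$ is within $2\epsilon$ of the polar factor of $G$ in operator norm. The cost is
$$\log(1/\sigma)+O\big((\log\log(1/(\sigma\epsilon)))^2\big).$$
The leading term is optimal, as we note after the proof of Theorem 10.

## 5 Lower Bounds

Write $\alpha=1/p$. The difference between roots and the inverse appears in the first-order response to a relative perturbation.

**Lemma 8.** Let $p\ge2$, $A=\operatorname{diag}(a_i)\succ0$, and $B=A^{1/2}(I+E)A^{1/2}$, where $E$ is symmetric and $\|E\|\le\gamma\le\frac12$. Define
$$K_{ij}=\frac{\sinh(\alpha\omega_{ij}/2)}{\sinh(\omega_{ij}/2)},\qquad \omega_{ij}=\ln(a_i/a_j),$$
with $K_{ij}=\alpha$ when $\omega_{ij}=0$. Then $0<K_{ij}\le\alpha/\cosh(\omega_{ij}/4)$, $\|K\bullet E\|\le\alpha\gamma$, and
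$$\big\|A^{\alpha/2}B^{-\alpha}A^{\alpha/2}-I+K\bullet E\big\|\le2\alpha\gamma^2.$$

For $p=1$, the corresponding $K$ is the all-ones matrix, which has rank one. For $p\ge2$, it is nearly diagonal across $\Omega(\log\kappa)$ well-separated scales. We show that a program must reproduce this rank, and that each product can at most triple the rank it attains.

**Theorem 9.** Let $p\ge2$, $n\ge\ln\kappa$, and $\epsilon\le10^{-4}\min\{\delta,1\}/p$. Every program that solves the refresh problem from a general warm start uses at least $\log_3\big(\frac1{15}\ln(\kappa/4)\big)$ products. This holds even if the program may also invert a matrix at the price of one product.

With Theorem 3, this shows that the refresh cost is $\Theta(\log\log\kappa)$ when $1/\kappa\le\delta\le1/\log\log\kappa$ and $\epsilon=\delta^2$. It is $(\log\log\kappa)^{1+o(1)}$ for constant $\delta$ and sufficiently small constant $\epsilon$.

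**Theorem 10.**

(a) For $p\ge1$, a cold start requires $\frac12\log\kappa-O(1)$ products.

(b) For $p\ge2$, $n\ge2$, and $\epsilon\le10^{-4}\min\{\delta,1\}/p$, a root start requires $\frac1{4p}\log\kappa-O(1)$ products.

Part (b) holds however small the drift $\delta$ is. In particular, no repair of the warm-started coupled Newton iteration can use $o(\log\kappa)$ products in the worst case if it keeps only the previous matrix and root.

## 6 Concluding Remarks

The previous root saves a factor of $2p$ in the cost of a refresh, whereas the intermediate inverses of a ladder reduce the cost exponentially. Several questions remain open.

- For constant drift and accuracy, Theorems 3 and 9 differ by a factor of $\log\log\log\log\kappa$. We also do not know whether the term $\Lambda\delta$ can be replaced by $\Lambda+\delta$.
- Our state has $O(\Lambda)$ matrices. By Lemmas 2 and 6, the single matrix $\ln A$ allows one refresh with $O(\Lambda^2+\Lambda\delta)$ products. The best tradeoff between memory and products is unknown.
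- The lower bounds do not cover entrywise operations or matrix factorizations.
- Our results are asymptotic. We have not optimized the constants or run experiments, and we claim no wall-clock gain at the condition numbers that double precision can represent.

## Appendix A Deferred proofs

### A.1 The refresh algorithm

**Proof of Lemma 1.** All terms of a ladder are functions of $B$, so it suffices to treat a scalar $x\in[1/\kappa,1]$. For $p=1$, one inversion suffices. For $p\ge2$, start from $(x_1,\dots,x_p)=(x,1,\dots,1)$.

A *sweep* runs through $j=2,\dots,p$, and for each $j$ through $i=1,\dots,j-1$, applying the gate
$$(x_i,x_j)\leftarrow\Big((1-w)x_i+wx_j,\ \big(wx_i^{-1}+(1-w)x_j^{-1}\big)^{-1}\Big),\qquad w=\frac1{j-i+1}.$$
This takes $O(1)$ ladder steps. Each gate preserves the product $x_ix_j$, so the vector $z$ with entries $z_i=\ln x_i-\frac1p\ln x$ always has sum zero. By homogeneity, a sweep induces a smooth map $\Psi$ on the hyperplane of such vectors, with $\Psi(0)=0$. It has three properties.

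(i) *$\|\Psi(z)\|<\|z\|$ for $z\ne0$.* A gate preserves $z_i+z_j$. It leaves an equal pair unchanged and moves an unequal pair strictly closer together. If no gate changes its pair, then all entries are equal, so $z=0$.

(ii) *$\|\Psi(z)\|=O(\|z\|^2)$ near zero.* The linearization of a gate is
$$(z_i,z_j)\mapsto\big((1-w)z_i+wz_j,\ wz_i+(1-w)z_j\big).$$
Suppose that $z_1=\dots=z_{j-1}=a$ and $z_j=a+b$. By induction on $i$, the linearized gate $(i,j)$ sets $z_i=a+b/j$ and leaves $z_j=a+b(j-i)/j$. The first $j$ entries are therefore equal after pass $j$. Hence the derivative of $\Psi$ at zero vanishes.

(iii) *$\|\Psi(z)-z^\downarrow\|\le C$, where $z^\downarrow$ is the decreasing rearrangement of $z$ and $C$ depends only on $p$.* Since $1/p\le w\le1/2$, a gate differs by at most $\ln p$ per coordinate from the comparator $(z_i,z_j)\mapsto(\max\{z_i,z_j\},\min\{z_i,z_j\})$. Comparators are nonexpansive in the maximum norm, and in this order they perform insertion sort.

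Suppose we know that $\|z\|\le\rho$. Initially this holds with $\rho=\ln\kappa$. Perform a sweep, then multiply $x_1$ by $e^{-r}$ and $x_p$ by $e^r$, where $r=\rho/(2\sqrt p)$. Since $z$ sums to zero, $\max_iz_i-\min_iz_i\ge\|z\|/\sqrt p$. Therefore
$$\|z^\downarrow-r(e_1-e_p)\|^2\le\|z\|^2-\frac{2r\|z\|}{\sqrt p}+2r^2\le\Big(1-\frac1{2p}\Big)\rho^2.$$
For the last step, the middle expression is convex in $\|z\|$, so it suffices to check $\|z\|=0$ and $\|z\|=\rho$. By (iii), the new vector has norm at most $(1-\frac1{4p})\rho+C$.

After $O(\log\log\kappa)$ such rounds, $\|z\|\le8pC$. From then on we sweep without rescaling. By (i) and compactness, $O(1)$ sweeps bring $z$ into any fixed neighborhood of zero. By (ii), a further $O(1+\log\log(1/\epsilon))$ sweeps give $\|z\|\le\epsilon/2$. The ladder outputs $x_1^{-1}$. ∎

**Proof of Lemma 2.** We first analyze the inner loop. Let $M\succ0$ and $d(FF^\top,M^{-1})\le D$. After $F$ is scaled by $e^{-D/2}$, the matrix $S=F^\top MF$ has spectrum in $[e^{-2D},1]$. One step replaces $S$ by $S'=S(3I-S)^2/4$, and
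$$0\preceq I-S'=\tfrac14(I-S)^2(4I-S)\preceq(I-S)^2.$$
After $t$ steps we therefore have
$$(1-\theta)I\preceq F^\top MF\preceq I,\qquad\theta=(1-e^{-2D})^{2^t}\le\exp(-2^te^{-2D}).\tag{3}$$
For the algorithm's choice of $t$, this gives $d(FF^\top,M^{-1})\le\epsilon/(2s)$. It also shows that $t\le3D+\log\ln(4s/\epsilon)+1$.

We now prove by induction that $d(\tilde Z_j,Z_j(B))\le j\epsilon/(2s)$ for $j\ge0$. For a combination step this follows from (1). For an inversion step, the incoming factor satisfies
$$d(F_jF_j^\top,\tilde Z_i^{-1})\le q+d(Z_i(B),\tilde Z_i)\le D.$$
Thus (3) applies with $M=\tilde Z_i$, and the step adds at most $\epsilon/(2s)$ to the error.

The new state has quality $\epsilon/2$, and $\tilde Z_s$ is an $\epsilon$-root by Lemma 1. Each inversion costs $3t+1$ products. ∎

**Proof of Theorem 3.** Apply Lemma 2 with $q=\epsilon+\delta$.

For the second claim, $s=O(\log\log\kappa)=O(1/\delta)$ and $1-e^{-2D}\le2D\le6\delta$. For large $\kappa$ we have $(6\delta)^8\le\delta^4\le\epsilon/(4s)$, so $t\le3$. For bounded $\kappa$, both $s$ and $t$ are bounded. ∎

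**Proof of Corollary 4.** The initial state consists of known multiples of $I$. We may assume that the first ladder step inverts $Z_0$, so a matrix $\tilde Z$ with $d(\tilde Z,L_{\tau-1}^{-1})\le1$ is available at step $\tau$. Set
$$\delta_\tau=\ln\big(1+e\langle\tilde Z,L_\tau-L_{\tau-1}\rangle\big),\qquad N=G_\tau^\top L_{\tau-1}^{-1}G_\tau.$$
Then
$$d(L_{\tau-1},L_\tau)=\ln(1+\|N\|)\le\delta_\tau\le2+\ln(1+\operatorname{Tr}N)\le2+\ln\frac{\det L_\tau}{\det L_{\tau-1}}.$$
Hence $\sum_\tau\delta_\tau\le2T+n\ln\kappa$. Summing the bound of Theorem 3 proves the claim. ∎

### A.2 Cold starts and root starts

We use two scalar routines. For $|u|\le U$ with $U\ge2$, each costs $O(\log U)$ products.

*Exponential.* Let $N$ be the least power of two with $N\ge U^2$, and set $\operatorname{Exp}(u)=(1+u/N)^N$. Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le\frac12$,
$$e^{u-1}\le\operatorname{Exp}(u)\le e^u.$$

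*Maximum.* Start from $z=u/U$ and repeat $z\leftarrow z(3-z^2)/2$ for $\lceil2\log U\rceil$ steps. The sign of $z$ is preserved, and the calculation behind (3) gives $0\le1-z^2\le e^{-u^2}$. Hence
$$0\le|u|-uz\le|u|e^{-u^2}\le\tfrac12.$$
Using $\max\{a,b\}=(a+b+|a-b|)/2$, we obtain a maximum to within $\frac14$ whenever $|a-b|\le U$.

**Proof of Lemma 5.** We describe one stage, whose input is $x\in[4^{-k},1]$. Let $j=\lceil k/2\rceil$. With $j$ products, compute
$$y_0=x,\qquad y_{i+1}=4y_i(1-y_i),\qquad S=y_0+\dots+y_j.$$
Write $x=\sin^2\vartheta$ with $0<\vartheta\le\pi/2$. Then $y_i=\sin^2(2^i\vartheta)\le4^ix$, so
$$0\le S\le\min\{j+1,\ 2\cdot4^jx\}.$$
If $x\ge4^{-j}$, then $2^j\vartheta\ge1>\pi/4$. The first $i$ with $2^i\vartheta\ge\pi/4$ also has $2^i\vartheta\le\pi/2$, so $S\ge\frac12$ in this case.

With $O(\log(2k))$ further products, compute
$$u=(1-2S)\,j\ln4,\qquad x'=\tfrac12x\,(1+\operatorname{Exp}(u)),$$
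together with an approximation $v$ of $\max\{u,0\}$. Then $\ln x=\ln x'-v+O(1)$.

We claim that $4^{-j}/(1400j)\le x'\le1$.

- *Upper bound.* If $x\ge4^{-j}$, then $u\le0$, so $x'\le x$. Otherwise $x\operatorname{Exp}(u)\le4^jx\le1$, so $x'\le1$.
- *Lower bound.* If $x\ge4^{-j}/j$, use $x'\ge x/2$. Otherwise $S\le2/j$, so $u\ge(j-4)\ln4$. Since $k\le2j$, this gives $x'\ge4^{j-k-4}/(2e)\ge4^{-j}/1400$.

Thus $x'$ is a valid input for a stage with parameter $k'=j+\lceil\log_4(1400j)\rceil$.

Start with $k_0=\lceil\frac12\log R\rceil$ and run stages until $k$ falls below a sufficiently large absolute constant. This takes $O(\Lambda)$ stages. Each costs at most $k-k'+O(\Lambda)$ products, so the total is $k_0+O(\Lambda^2)$. The logarithm of the final value of $x$ is $O(1)$. Hence $h=-\sum v$, summed over the stages, has error $O(\Lambda)$. ∎

**Proof of Lemma 6.** We follow the ladder on a logarithmic scale. Put $h_{-1}=0$ and $h_0=h$. For an inversion step, put $h_j=-h_i$. For a combination step, let $h_j$ be the approximate maximum of $\ln a+h_i$ and $\ln b+h_{i'}$, omitting a term whose coefficient is zero.

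Each step increases the error by at most $\ln2+\frac14$. Therefore $|h_j(x)-\ln Z_j(x)|=O(\Lambda)$ for all $j$. All quantities have magnitude $O(s\log\kappa)$, so each step costs $O(\Lambda)$ products. The matrices $F_j=\operatorname{Exp}(h_j(A)/2)$ form the required state. ∎

**Proof of Theorem 7.** For (a), apply Lemma 5 to $B$ with $R=\kappa$, then Lemma 6, then Lemma 2.

For (b), compute $A^{1/p}=A(A^{-1/p})^{p-1}$. Put $R=\kappa^{1/(2p)}$. For an eigenvalue $x$ of $A$, define $z$ by $e^z=x^{-1/p}/R$, so that $|z|\le\ln R$. The matrices corresponding to $\cosh z$ and $\sinh z$ are linear combinations of $A^{1/p}$ and $A^{-1/p}$.

Since $\cosh(z)/R\in[1/R,1]$, Lemma 5 gives $g=\ln\cosh z+O(\Lambda)$ at a cost of $\frac1{4p}\log\kappa+O(\Lambda^2)$. Starting from $F=\operatorname{Exp}(-g/2)$, the refinement (3) produces $r=F^2$ with $|r\cosh z-1|\le1/\kappa$, using $O(\Lambda)$ products. Then
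$$g\,r\sinh z=\tanh z\cdot\ln\cosh z+O(\Lambda)=z+O(\Lambda),$$
because $\ln\cosh z=|z|+O(1)$ and $|z|\tanh z=z+O(1)$.

Finally, $\ln x=-pz-\frac12\ln\kappa$, so Lemma 6 gives a state of quality $O(\Lambda)$ for $A$. By (2), it has quality $O(\Lambda)+\delta$ for $B$. Apply Lemma 2. ∎

### A.3 Lower bounds

**Proof of Lemma 8.** Since $\alpha\le\frac12$, convexity gives $\sinh(\alpha\omega/2)\le2\alpha\sinh(\omega/4)$ for $\omega\ge0$. Dividing by $\sinh(\omega/2)=2\sinh(\omega/4)\cosh(\omega/4)$ gives the bound on $K_{ij}$.

We use the standard representation
$$B^{-\alpha}=\int_0^\infty(B+tI)^{-1}\,d\mu(t),\qquad d\mu(t)=\frac{\sin\pi\alpha}{\pi}\,t^{-\alpha}\,dt.$$
Put $Q=(A+tI)^{-1/2}$, $S=A^{1/2}Q\preceq I$, and $N=SES$. Then
$$(B+tI)^{-1}=Q\big(I-N+N(I+N)^{-1}N\big)Q,$$
where $-\gamma S^2\preceq N\preceq\gamma S^2$ and $0\preceq N(I+N)^{-1}N\preceq2\gamma^2S^2$.

Multiply on both sides by $A^{\alpha/2}$ and integrate. Differentiating the scalar representation shows that $\int A^\alpha Q^2S^2\,d\mu=\alpha I$. The linear term therefore has norm at most $\alpha\gamma$, and the remainder has norm at most $2\alpha\gamma^2$. The $(i,j)$ entry of the linear term is
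$$(a_ia_j)^{(1+\alpha)/2}\,\frac{a_i^{-\alpha}-a_j^{-\alpha}}{a_i-a_j}\,E_{ij}=-K_{ij}E_{ij}.\qquad∎$$

Both warm-start lower bounds use the following consequence. Set $\gamma=\min\{\delta,1\}/100$, so that their hypothesis reads $\epsilon\le\alpha\gamma/100$. Let $A$ be diagonal with entries in $[2/\kappa,1/2]$, and let $\|E\|\le\gamma$. Then $B=A^{1/2}(I+E)A^{1/2}$ lies in $\mathcal P_\kappa$, and $d(A,B)\le\delta$. By Lemma 8, every $\epsilon$-root $\Phi$ of $B$ satisfies
$$\big\|A^{\alpha/2}\Phi A^{\alpha/2}-I+K\bullet E\big\|\le2\epsilon+2\alpha\gamma^2\le\frac{\alpha\gamma}{25}.\tag{4}$$

**Proof of Theorem 9.** Let $\Phi(B)$ be the output of a program of cost $k$, with the stored matrices held fixed.

*Step 1: quadratic forms in the output have low-rank gradients.* We claim that, for every vector $w$, the gradient of $g(B)=w^\top\Phi(B)w$ over symmetric matrices has rank at most $3^k$.

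Differentiate in reverse order. We maintain an expression $dg=\sum_i\langle\Gamma_i,dY_i\rangle$ over the listed matrices $Y_i$, together with a subspace $V$ containing the row and column spaces of every $\Gamma_i$. Initially $V=\operatorname{span}(w)$. To eliminate the last product $Y=PQ$, write
$$\langle\Gamma,dY\rangle=\langle\Gamma Q^\top,dP\rangle+\langle P^\top\Gamma,dQ\rangle.$$
Here $P$ and $Q$ are linear combinations of earlier matrices and their transposes. The invariant is therefore preserved with $V$ replaced by $V+QV+P^\top V$. For an inversion $Y=P^{-1}$, we have $\langle\Gamma,dY\rangle=-\langle Y^\top\Gamma Y^\top,dP\rangle$, and we use $V+YV+Y^\top V$.

At the end, $\dim V\le3^k$ and the only varying input is $B$. Symmetrizing its coefficient keeps the range inside $V$. This proves the claim.

*Step 2: the instance.* Let $m=1+\lfloor\frac19\ln(\kappa/4)\rfloor\le n$. Set $a_i=\frac12e^{-9(i-1)}$ for $i\le m$ and $a_i=\frac12$ otherwise. Restrict $E$ to the leading $m\times m$ block, and let $K_m$ be that block of $K$.

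The off-diagonal entries in a row of $K_m$ sum to at most $4\alpha\sum_{r\ge1}e^{-9r/4}<\alpha/2$. Hence $K_m\succeq\frac\alpha2I$.

Let $v$ have entries $1/\sqrt m$ in its first $m$ coordinates and zeros elsewhere. Define
$$f(E)=v^\top\big(A^{\alpha/2}\Phi(B)A^{\alpha/2}-I+K\bullet E\big)v.$$
By (4), $|f|\le\alpha\gamma/25$ on the ball $\|E\|\le\gamma$. We will use only the weaker bound $|f|\le2\alpha\gamma/25$. By Step 1, at every point,
$$\nabla f(E)=\Gamma(E)+K_m/m,\qquad\operatorname{rank}\Gamma(E)\le3^k.$$

*Step 3: the gradient is small somewhere.* Minimize $f(E)+\frac\alpha5\|E\|$ over the ball. The value at zero is at most $2\alpha\gamma/25$, and every boundary value is at least $3\alpha\gamma/25$. A minimizer $E_0$ is therefore interior. Comparing it with nearby points gives $|\langle\nabla f(E_0),H\rangle|\le\frac\alpha5\|H\|$ for all symmetric $H$. Thus $\|\nabla f(E_0)\|_*\le\alpha/5$.

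Let $\Pi$ be the orthogonal projector onto the kernel of $\Gamma(E_0)$. Then
$$\frac\alpha5\ge\langle\Pi,\nabla f(E_0)\rangle=\frac{\langle\Pi,K_m\rangle}{m}\ge\frac\alpha2\Big(1-\frac{3^k}m\Big).$$
Hence $3^k\ge3m/5\ge\frac1{15}\ln(\kappa/4)$. ∎

**Proof of Theorem 10.** We use Markov's inequality: a real polynomial of degree $D$, bounded by $M$ in absolute value on an interval of length $\ell$, has derivative at most $2D^2M/\ell$ in absolute value there. We may assume that $\kappa$ is large in terms of $p$.

(a) On input $xI$, a program of cost $k$ outputs $P(x)I$ with $\deg P\le2^k$. Correctness implies $e^{-1}\le x^\alpha P(x)\le e$ on $[1/\kappa,1]$. Therefore $|P|\le e\kappa^\alpha$ on this interval, and
$$P(1/\kappa)-P(e^{3p}/\kappa)\ge(e^{-1}-e^{-2})\kappa^\alpha.$$
The mean value theorem and Markov's inequality give $4^k=\Omega(\kappa)$.

(b) Put $R=(\sqrt\kappa/2)^{1/p}$. For $z\in[1/R,R]$, take
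$$A=\kappa^{-1/2}\begin{pmatrix}z^p&0\\0&1\end{pmatrix},\qquad E=\gamma\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
If $n>2$, pad both $A$ and $B$ with the block $\frac12I$.

The entries of $I,A,B,A^{-1/p}$ are multiples of powers of $z$ with exponents in $[-p,p]$. Diagonal exponents are integers, and off-diagonal exponents lie in $p/2+\mathbb Z$. Sums, transposes and products preserve this pattern. After $k$ products, all exponents lie in $[-p2^k,p2^k]$. It follows that
$$\varphi(z)=\Big(\frac{(A^{\alpha/2}\Phi A^{\alpha/2})_{12}}{\alpha\gamma}\Big)^2$$
is a Laurent polynomial whose exponents are integers of magnitude at most $D=p2^{k+1}+1$.

Here $\omega_{12}=p\ln z$. By (4) and Lemma 8, we have $0\le\varphi\le1.1$ on $[1/R,R]$ and $\varphi(1)\ge0.9$. Since $1/\cosh(9/4)<0.21$, we also have $\varphi(e^{\pm9/p})\le0.1$.

Write $\frac12(\varphi(z)+\varphi(1/z))=P(z+1/z)$, where $P$ is a polynomial of degree at most $D$. It is bounded by $1.1$ on $[2,R+1/R]$, and it drops by at least $0.8$ between $2$ and $2\cosh(9/p)\le91$. Markov's inequality gives $D^2=\Omega(R)$. Hence $2^k=\Omega(\kappa^{1/(4p)})$. ∎

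For the polar factor, consider inputs $xI$ with $\sigma\le|x|\le1$. If the error is at most $\frac12$, the odd part of the output polynomial is $xP(x^2)$, where $\frac12\le\sqrt y\,P(y)\le\frac32$ on $[\sigma^2,1]$. The argument of part (a) then gives $k\ge\log(1/\sigma)-O(1)$.

## Appendix B Data-dependent coefficients

Practical iterations choose their coefficients using norms, traces or random sketches. In sufficiently high dimension, this does not circumvent the lower bounds.

**Proposition 11.** Let $n$ be sufficiently large in terms of $\kappa,p,\delta$. For each lower bound in Theorems 9 and 10, there is a single input on which every program that outputs an $\epsilon$-root obeys that bound. For Theorem 9, we assume here that the stored matrices are functions of $A$ and that inversions are not used.

**Proof.** In each proof, correctness is used only to bound a polynomial on a compact set and to control its values at finitely many points. The proofs remain valid if the uniform bound is doubled. We may assume that $k\le\log\kappa$, so the polynomial belongs to a fixed finite-dimensional space.

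By compactness of the unit sphere of that space, there is a finite set of points on which every member attains at least half of its supremum norm. Take the direct sum of the instances corresponding to these points and to the special points of the proof. In Theorem 10(b), include both $z$ and $1/z$. Pad with $\frac12I$ to reach dimension $n$.

A program acts on all blocks with the same coefficients. If it is correct on the direct sum, it is correct on every block, and the proof applies. ∎

## Appendix C Finite precision

Assume that a product $XY$ is computed with error at most $u\|X\|\|Y\|$, and a combination $aX+bY$ with error at most $u(\|aX\|+\|bY\|)$. Matrices that are symmetric in exact arithmetic are stored symmetrically. Standard arithmetic with $\beta$ mantissa bits gives $u=O(n^22^{-\beta})$.

**Proposition 12.** There is a constant $c>0$ such that the first claim of Theorem 3 holds in this model whenever $u\le c\,e^{-\delta}\epsilon/(s\kappa)$, after increasing $t$ to $O(D+\log\log(4s/\epsilon))$. Thus $\log(\kappa/\epsilon)+O(\log n+\delta+\log\Lambda)$ bits suffice.

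**Proof.** Applying (2) with $A=\kappa^{-1/2}I$ shows that every $Z_j(B)$ has condition number at most $\kappa$. Under the induction hypothesis in the proof of Lemma 2, the computed terms have condition number $O(\kappa)$. It suffices to show that each ladder step adds at most $\eta=\epsilon/(2s)$ to the error.

A nonnegative combination adds $O(u\kappa)$, since $\|aX\|+\|bY\|\le2\|aX+bY\|$ for positive definite $X,Y$.

For an inversion of $M$, put $W=M^{1/2}F$. While $\|W\|\le2$, we have $\|F\|^2\|M\|=O(\kappa)$. A computed step therefore gives $\frac12W(3I-W^\top W)$ up to an error $\xi=O(u\kappa)$. Choose $c$ so that $\xi\le\min\{e^{-D},\eta\}/100$. After the initial scaling, the singular values of $W$ lie in $[e^{-D}/2,3/2]$.

By Weyl's inequality, each step maps a singular value $\sigma$ to within $\xi$ of $\sigma(3-\sigma^2)/2$. Values below $\frac12$ grow by a factor of at least $\frac54$. If $r=|1-\sigma|\le\frac12$, the new error is at most
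$$\tfrac74r^2+\xi\le\max\{1.9r^2,\,13\xi\}.$$
After $O(D+\log\log(4s/\epsilon))$ steps, all singular values are within $\eta/6$ of one. Hence $d(FF^\top,M^{-1})\le\eta/2$. Forming $FF^\top$ adds a further $O(u\kappa)\le\eta/2$. ∎

The term $\log(\kappa/\epsilon)$ agrees with the loss of precision noted by Anil et al. (2020). It is unavoidable under normwise rounding, since perturbing $B$ by $uI$ already moves its root by $\frac1p\ln(1+u\kappa)$ when $\lambda_{\min}(B)=1/\kappa$.
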